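\documentclass[10pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\Ups}{\Upsilon}
\newcommand{\tU}{\tilde\Upsilon}
\newcommand{\hU}{\hat\Upsilon}
\newcommand{\bz}{\bar z}
\newcommand{\bPhi}{\bar\Phi}

\title{Harmless in the Tails:\\ Learning Optimal Instruments at Vanishing Significance Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Chen and Lewis (2020) prove that a split-sample IV estimator with a machine-learned first stage is asymptotically normal, and efficient if the learner is consistent for the optimal instrument. We extend this result from fixed significance levels to exponentially small ones. Under their assumptions, a modified estimator has the same limit distribution and also has the Gaussian tail exponent, up to any prescribed $o(\sqrt N)$ number of standard errors. The original estimator can have polynomial tails. For bounded data we prove a finite-sample tail bound in which the cost of learning the instrument is a Legendre transform of the learner's risk curve. A lower bound shows that no estimator avoids this cost in the worst case. In particular, with first-stage error $N^{-\beta}$, the efficient normal approximation has vanishing relative error up to $o(N^{\min(\beta,1/6)})$ standard errors. The first-stage rate $N^{-1/6}$ is the sharp threshold for recovering the full Cram\'er range of a sample mean.
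\end{abstract}

\section{Introduction}

Machine learning is a natural way to strengthen the first stage of an instrumental variable (IV) regression. Chen, Chen and Lewis (2020), henceforth CCL, justify it for the linear model. Their machine learning split-sample (MLSS) estimator learns an instrument on one half of the data, applies it to the other half, and then exchanges the halves. Their main theorem says that MLSS is asymptotically normal if the learned instrument converges in $L^2$ to a strong one, and efficient if the limit is the optimal instrument. No rate of convergence is needed.

That theorem concerns errors of a fixed number $z$ of standard errors. Small $p$-values, corrections for many outcomes, and high-confidence error bounds all concern large $z$. There the learner's occasional failures matter. A learner may have small risk and still fail far more often than $e^{-z^2/2}$. Moreover, a sample that produces a large estimation error is atypical, and a risk bound says little about what the learner does on such a sample.

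This paper determines what can be achieved for large $z$. Write $\bPhi$ for the standard normal upper tail. Theorem~\ref{thm:free} keeps CCL's assumptions and conclusions, and adds that the tail probability is $\exp\{-(1+o(1))z^2/2\}$. Theorem~\ref{thm:finite} treats bounded data and a learner whose risk on $m$ observations is at most $r(m)$. It gives one estimator whose tail, in units of the efficient standard error, is at most
\[
C\,\bPhi(z)\exp\Big\{\Gamma_N(Cz^2)+\frac{Cz^3}{\sqrt N}\Big\},
\qquad \Gamma_N(s)=\sup_{k\ge1}\big[s\,r(N/k)-k\big]_+,
\]
for all $1\le z\le c\sqrt N$. The cubic term is already present for a sample mean. Theorem~\ref{thm:lower} shows that the term $\Gamma_N$ is unavoidable, up to the constant in its argument.

\paragraph{Related Literature.}
The efficiency bounds are due to Chamberlain (1987, 1992). Newey (1990) attains the first with nonparametric instruments, and Chernozhukov et al.\ (2018) develop cross-fitting in general. Recent work treats heterogeneous effects (Yu, 2026), many folds (Velez, 2026) and nonregular cross-fitting (Fava, 2026), at fixed significance levels. Linton (2002) gives Edgeworth expansions for local polynomial first stages, and Chernozhukov, Newey and Singh (2023) give finite-sample Gaussian approximations for debiased machine learning. The errors in both are additive, so they are uninformative about exponentially small probabilities.

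The closest tail results use a fixed, finite set of moments: Otsu (2011) studies moderate deviations of GMM, and Xia, Wainwright and Newey (2024) give non-asymptotic IV bounds. Judging efficiency by tail exponents goes back to Bahadur (1960). Catoni (2012) and Devroye et al.\ (2016) obtain Gaussian exponents for heavy-tailed means. We know of no earlier result that gives the efficient exponent, or the cost of learning, for an arbitrary learned instrument.

Several of our tools are borrowed. These are medians over blocks (Nemirovsky and Yudin, 1983; Minsker, 2015), repeated training followed by validation (Haussler et al., 1991), complexity penalties (Barron, 1991), the selection rule of Lepskii (1990), the Riesz loss (Chernozhukov et al., 2021), and exponential tilting (Cram\'er, 1938). The lower bound uses the rare-observation device of Blumer et al.\ (1989). Like that of Balakrishnan, Kennedy and Wasserman (2023), it assumes nothing about the first stage beyond the learner's accuracy.

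\section{Main theoretical results}

We observe $O_i=(Y_i,D_i,X_i,W_i)$, $i\le N$, i.i.d.\ from $P$. These are the outcome, treatments, covariates and excluded instruments. Put $T=(1,D^\top,X^\top)^\top\in\mathbb R^p$ and $Z=(W,X)$. As in CCL, the model is
\[
Y=T^\top\theta+U,\qquad \E[U\mid W]=0,\qquad \E[XU]=0 .
\]
Thus $\E[aU]=0$ for every $a$ in the space $\cA$ of square-integrable functions $h(W)+b^\top X$. Covariates may be absent. If they are present, we take $\E\operatorname{Var}(X\mid W)$ to be nonsingular. This only fixes how elements of $\cA$ are written, since a combination of covariates that is a function of $W$ can be absorbed in $h$.

A \emph{learner} maps any $m$ observations, possibly with internal randomness, to an instrument $\hU_m\in\cA^p$. Split the sample into two equal folds, taking $N=6n$ for simplicity. Let $\tU^{(j)}$ be an instrument trained outside fold $j$, and write $\tU_i=\tU^{(j)}(Z_i)$ for $i$ in that fold. With $\PN$ the sample mean, the cross-fitted IV estimator and its variance estimate are
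\begin{equation}\label{eq:mlss}
\hat\theta=\hat G^{-1}\PN[\tU Y],\qquad \hat G=\PN[\tU T^\top],\qquad
\hat V=\hat G^{-1}\,\PN[\tU\tU^\top(Y-T^\top\hat\theta)^2]\,\hat G^{-\top}.
\end{equation}
MLSS is the case where $\tU^{(j)}$ is the raw output of the learner. Any IV estimate with a singular Jacobian is set to zero. We fix a unit vector $\ell$ and study $\tau=\ell^\top\theta$ and $\hat\tau=\ell^\top\hat\theta$. No estimator below depends on $\ell$, so lower tails follow on replacing $\ell$ by $-\ell$. The letters $c,C$ denote positive constants that may change between lines.

\subsection{No learning rate}

We first work under the hypotheses of CCL's Theorem 1, including its conditions for variance estimation.

\begin{as}\label{as:free}\leavevmode
\begin{enumerate}
\item (Convergence) $\E|\hU_m(Z)-\Ups(Z)|^2\to0$ for some $\Ups$, where $Z$ is independent of $\hU_m$.
\item (Identification) $G=\E[\Ups T^\top]$ and $\Omega=\E[U^2\Ups\Ups^\top]$ are nonsingular.
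\item (Moments) $\E[U^2\mid Z]$ is bounded, and $\E|T|^4$, $\E U^4$, $\E|\Ups|^4$ and $\limsup_m\E|\hU_m(Z)|^4$ are finite.
\end{enumerate}
\end{as}

Let $V=G^{-1}\Omega G^{-\top}$ and $\sigma^2=\ell^\top V\ell$. Choose any sequence $x_N\to0$ with $x_N\ge N^{-1/2}$. It is the largest deviation of interest, and may vanish arbitrarily slowly.

\begin{algo}[Median instrument with trimming]\label{alg:free}\leavevmode
\begin{enumerate}
\item Cut each training fold into blocks of size $\lceil1/x_N\rceil$ and run the learner on each block. Form $\tU^{(j)}$, coordinate by coordinate, from the pointwise median of the fitted functions $h$ and the entrywise median of the fitted coefficients $b$.
\item Let $\mathcal Y$ be the set of points $x_N,x_N/2,x_N/4,\dots$ that are at least $N^{-1/2}/2$. For $y\in\mathcal Y$, compute the IV estimate $\hat\theta_y$ from the observations with $A_i=|\tU_i|(|Y_i|+|T_i|)\le y^{-0.9}$.
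\item Return $\hat\theta=\hat\theta_{\hat y}$, where $\hat y$ is the smallest $y\in\mathcal Y$ such that $|\hat\theta_y-\hat\theta_s|\le s^{1.04}$ for all $s\in\mathcal Y$ with $s\ge y$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:free}
Under Assumption~\ref{as:free}, the estimator of Algorithm~\ref{alg:free} satisfies
\[
\sqrt N(\hat\theta-\theta)=G^{-1}\sqrt N\,\PN[\Ups U]+o_p(1)\rightsquigarrow\mathcal N(0,V).
\]
Moreover, for every sequence $z\to\infty$ with $z\le x_N\sqrt N$,
\[
P\big(\sqrt N(\hat\tau-\tau)\ge z\sigma\big)=\exp\{-(1+o(1))z^2/2\}.
\]
\end{theorem}

The first display is the expansion that CCL obtain for MLSS, so their variance estimate remains valid. If $\Ups$ is the optimal instrument, then $V$ is the efficiency bound, and the same bound governs the tails.

\begin{proof}
For $y\in\mathcal Y$ let $m_y^\circ=\PN[\Ups U\one\{|\Ups U|\le y^{-0.9}\}]$. Lemma~\ref{lem:exp} shows that, for every sequence $y\in\mathcal Y$ and every $\gamma>0$,
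\begin{equation}\label{eq:equiv}
\frac1{Ny^2}\log P\big(|\hat\theta-\theta-G^{-1}m_y^\circ|>\gamma y\big)\to-\infty,
\end{equation}
and that $\E m_y^\circ=o(y)$. At the smallest grid point, $y\asymp N^{-1/2}$, and $m_y^\circ-\PN[\Ups U]$ has mean $o(N^{-1/2})$ and variance $o(N^{-1})$. This proves the first claim.

For the second, put $x=z/\sqrt N$ and choose $y\in\mathcal Y$ with $y\le x<2y$. A summand $\xi$ of $\ell^\top G^{-1}m_y^\circ/\sigma$ has mean $o(x)$, has variance $1+o(1)$, and is bounded by $o(1/x)$. Hence $\log\E e^{\lambda x\xi}=x^2(\lambda^2/2+o(1))$ for every real $\lambda$. By the G\"artner--Ellis theorem, $\log P(\PN\xi\ge bx)=-(1+o(1))b^2z^2/2$ for every $b>0$. Combine this with \eqref{eq:equiv} and let $\gamma\to0$.
\end{proof}

\subsection{Finite samples}

Theorem~\ref{thm:free} does not say how the quality of the learner affects the tails. To answer this sharply we assume bounded data. We now take $\Ups\in\cA^p$ to be Chamberlain's optimal instrument. With or without covariates, it is characterized by
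\begin{equation}\label{eq:riesz}
\E[a\Ups U^2]=\E[aT]\qquad\text{for all }a\in\cA .
\end{equation}
Then $G=\Omega$, and $V=G^{-1}$ is the efficiency bound. For an instrument $g$, write $\|g\|^2=\E[|g(Z)|^2U^2]$.

\begin{as}\label{as:finite}
There are a known constant $B$ and a bounded nonincreasing function $r$ on $[0,\infty)$, not necessarily known, such that:
\begin{enumerate}
\item (Boundedness) $|Y|$, $|T|$, $|\theta|$, $|\Ups|$ and every $|\hU_m|$ are at most $B$.
\item (Identification) $\E[U^2\mid Z]\ge1/B$, and the eigenvalues of $G$ are at least $1/B$.
\item (Risk curve) $\E\|\hU_m-\Ups\|^2\le r(m)$ for all $m\ge0$.
\end{enumerate}
\end{as}

The learner's accuracy is assumed only in expectation, and only at the true law $P$. We use the estimator \eqref{eq:mlss} and change only how the instrument is trained.

\begin{algo}[Thin, refit and validate]\label{alg:finite}
Divide the training fold into three parts of size $n$.
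\begin{enumerate}
\item Generate candidates $g_1,\dots,g_{2^n}$ by independent repetitions of the following. Draw $k\in\{1,\dots,n\}$ with probability proportional to $k^{-2}$. Cut part 1 into $k$ consecutive blocks of size $\lfloor n/k\rfloor$, and pick one block uniformly. Keep each of its observations with probability $1/2$, and run the learner on those kept.
\item On part 2, find the first candidate for which the sample mean of $g_jT^\top$ has smallest singular value at least $1/(2B)$. Let $\tilde\theta$ be the IV estimate on part 2 with that instrument, or zero if there is none.
\item Return the candidate that minimizes $\Lambda n^{-1}\log j$ plus the mean over part 3 of
\[
L(g_j)=|g_j|^2(Y-T^\top\tilde\theta)^2-2g_j^\top T .
\]
Here $\Lambda$ is a sufficiently large constant that depends only on $(B,p)$.
\end{enumerate}
\end{algo}

Define
\[
\Gamma_N(s)=\sup_{k\ge1}\,[s\,r(N/k)-k]_+,\qquad \bar r_N=\sup_{k\ge1}\frac{r(N/k)}k,
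\]
with both suprema over real $k$. If $r$ tends to zero, so does $\bar r_N$. If $m\,r(m)$ is nondecreasing, then $\bar r_N=r(N)$.

\begin{theorem}\label{thm:finite}
Let Assumption~\ref{as:finite} hold, and let $\hat\theta,\hat V$ be given by \eqref{eq:mlss} with instruments from Algorithm~\ref{alg:finite}. Put $\hat\sigma^2=\ell^\top\hat V\ell$, and let $p_N(z)$ denote either
\[
P\big(\sqrt N(\hat\tau-\tau)\ge z\sigma\big)\quad\text{or}\quad P\big(\sqrt N(\hat\tau-\tau)\ge z\hat\sigma\big).
\]
There are $c,C$, depending only on $(B,p)$, such that the following hold for all $z\ge0$ with $\bz=1+z\le c\sqrt N$.
\begin{enumerate}
\item[(a)] $p_N(z)\le C\,\bPhi(z)\exp\{\Gamma_N(C\bz^2)+C\bz^3/\sqrt N\}$.
\item[(b)] If $\eta=\bz\sqrt{\bar r_N}+\bz^3/\sqrt N$ is at most $c$, then $|p_N(z)/\bPhi(z)-1|\le C\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We compare the estimator with an oracle sum, under a law that makes a deviation of size $z$ typical. Put
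\begin{equation}\label{eq:tilt}
\psi=\frac{\ell^\top G^{-1}\Ups U}{\sigma},\qquad S=\sqrt N\,\PN\psi,\qquad x=\frac z{\sqrt N},\qquad
\frac{dQ}{dP}=\frac{e^{x\psi}}M,\qquad M=\E e^{x\psi}.
\end{equation}
The variable $\psi$ is bounded, with mean $0$ and variance $1$ under $P$. For every event $F$,
\begin{equation}\label{eq:change}
P(F)=M^Ne^{-z^2}\,\E_Q[e^{-z(S-z)}\one_F],\qquad M^Ne^{-z^2}=\exp\{-z^2/2+O(z^3/\sqrt N)\}.
\end{equation}
Under $Q$, $\psi$ has mean $x+O(x^2)$ and variance $1+O(x)$. By the Berry--Esseen theorem, the law of $S-z$ is within $C\bz^2/\sqrt N$ of $\mathcal N(0,1)$ in Kolmogorov distance. The function $s\mapsto e^{-zs}\one\{s\ge0\}$ has total variation at most $2$, and its normal expectation is $e^{z^2/2}\bPhi(z)\asymp1/\bz$. This gives Cram\'er's estimate
\begin{equation}\label{eq:cramer}
P(S\ge z)=\bPhi(z)\,e^{O(z^3/\sqrt N)}\big(1+O(\bz^3/\sqrt N)\big).
\end{equation}

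For integers $t\ge1$ put
\[
r_t=r\big(N/(24t)\big),\qquad \varepsilon_t=C\big\{\sqrt{tr_t}+zr_t+(t+z^2)/\sqrt N\big\}.
\]
Lemma~\ref{lem:rem} supplies an event $\cC$ and events $E_0=\emptyset,E_1,\dots,E_N$, with $E_N$ certain, such that
\begin{align}
\big|\sqrt N(\hat\tau-\tau)/\sigma-S\big|+z|\hat\sigma/\sigma-1|&\le\varepsilon_t\quad\text{on }\cC\cap E_t,\label{eq:r1}\\
Q\big(E_t^c\cap\{|S-z|\le h\}\big)&\le C(h+N^{-1/2})e^{-t/7}\quad\text{for all }h\ge0,\label{eq:r2}\\
P(\cC^c)&\le Ce^{-t_0/7}.\label{eq:r3}
\end{align}
Here $t_0$ is the first $t\ge1$ with $r_t+t/N>c_0$, for a constant $c_0\in(0,1)$.

On $\cC\cap E_t$, the event defining $p_N(z)$ can differ from $\{S\ge z\}$ only if $|S-z|\le\varepsilon_t$. Split according to the first $t$ for which $E_t$ occurs, and apply \eqref{eq:change} and then \eqref{eq:r2} at $t-1$. We obtain
\begin{equation}\label{eq:master}
|p_N(z)-P(S\ge z)|\le C\,\bPhi(z)\,e^{Cz^3/\sqrt N}\sum_{t=1}^N\bz\varepsilon_t\,e^{z\varepsilon_t-t/7}+Ce^{-t_0/7}.
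\end{equation}

For (a), taking $k=24t$ in the definition of $\Gamma_N$ shows that for every constant $A$ there is a constant $C$ with
\begin{equation}\label{eq:young}
A\bz^2r_t\le t/28+\Gamma_N(C\bz^2)\qquad\text{for all }t\ge1.
\end{equation}
For small $c$, the arithmetic--geometric mean inequality gives $2\bz\varepsilon_t\le t/28+C\bz^2r_t+C\bz^3/\sqrt N$. Since $\bz\varepsilon_te^{z\varepsilon_t}\le e^{2\bz\varepsilon_t}$, the sum in \eqref{eq:master} is at most $C\exp\{\Gamma_N(C\bz^2)+C\bz^3/\sqrt N\}$. By \eqref{eq:young} again,
\[
\bz^2\le c_0^{-1}\bz^2(r_{t_0}+t_0/N)\le t_0/7+\Gamma_N(C\bz^2).
\]
As $e^{-\bz^2}\le C\bPhi(z)$, this bounds the last term of \eqref{eq:master}. Together with \eqref{eq:cramer}, it proves (a).

For (b), we have $r_t\le24t\bar r_N$, so $\bz\varepsilon_t\le Ct\eta$. For small $\eta$ the sum in \eqref{eq:master} is therefore at most $C\eta$. Also $c_0\le t_0(24\bar r_N+1/N)\le Ct_0\eta^2/\bz^2$, so $e^{-t_0/7}\le C\eta e^{-\bz^2}$ for small $\eta$. Now (b) follows from \eqref{eq:cramer}.
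\end{proof}

\subsection{A matching lower bound}

The function $\Gamma_N$ has a simple interpretation. With probability about $e^{-k}$, a sample of size $N$ can be no more useful to the learner than a typical sample of size $N/k$. The variance is then inflated by about $r(N/k)$, which lowers the tail exponent by about $z^2r(N/k)$. The next theorem shows that this can happen whatever estimator is used.

\begin{theorem}\label{thm:lower}
Let $r\colon[0,\infty)\to[0,1]$ be nonincreasing, with $m\,r(m)$ nondecreasing, and let $1\le z\le\sqrt N/4$. There are a finite family $\mathcal P$ of laws, with one treatment and no covariates, and a single learner, such that Assumption~\ref{as:finite} holds with $B=8$ for every $P\in\mathcal P$. For this family, every estimator $\hat\tau$ of the treatment coefficient satisfies
\[
\max_{P\in\mathcal P}P\big(\sqrt N|\hat\tau-\tau|\ge z\sigma\big)\ge c\,\bPhi(z)\exp\{\Gamma_N(z^2/4)-Cz^4/N\}.
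\]
The constants are absolute, and the estimator may depend on $\mathcal P$ and on the learner.
\end{theorem}

The proof is in the appendix. For polynomial rates the two bounds give a threshold.

\begin{corollary}\label{cor}
Let $r(m)=\min(1,m^{-2\beta})$ with $0<\beta<1/2$.
\begin{enumerate}
\item[(a)] $p_N(z)/\bPhi(z)\to1$ whenever $0\le z=o(N^{\min(\beta,1/6)})$.
\item[(b)] If $\beta\ge1/6$, the term $\Gamma_N$ can be dropped from Theorem~\ref{thm:finite}(a), with $C$ now depending on $\beta$ as well.
\item[(c)] Suppose $\beta<1/6$, $z/N^\beta\to\infty$ and $z=o(\sqrt N)$. Then $\log\{P(\sqrt N|\hat\tau-\tau|\ge z\sigma)/\bPhi(z)\}$ is at most a constant times
\[
(z/N^\beta)^{2/(1-2\beta)}
\]
for the estimator of Theorem~\ref{thm:finite}. For every estimator, its maximum over the family of Theorem~\ref{thm:lower} is eventually at least a positive constant times the same quantity.
\end{enumerate}
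\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:finite}(b). The function $k\mapsto s(k/N)^{2\beta}-k$ is maximized at $k_*=(2\beta sN^{-2\beta})^{1/(1-2\beta)}$, where it equals $(1/(2\beta)-1)k_*$. This value bounds $\Gamma_N(s)$, with equality if $1\le k_*\le N$. For $s\asymp\bz^2$ it has order $N(\bz/\sqrt N)^{2/(1-2\beta)}$. The terms $\bz^3/\sqrt N$ and $\bz^4/N$ have the same form with exponents $3$ and $4$. Finally, $2/(1-2\beta)<3$ exactly when $\beta<1/6$.
\end{proof}

\section{Discussion}

\paragraph{The tails of MLSS.}
Some change to MLSS is necessary. Let $W$ be a fair sign, let $D$ be a sign with conditional mean $W/2$, and let $Y$ be an independent fair sign. Then $\theta=0$ and $\Ups=(1,W/2)^\top$. Consider a learner that returns $\Ups$, except that with probability $r(m)\le1/2$ it reverses the sign of the second coordinate. Its risk is $r(m)$.

With probability at least $r(N/2)$, exactly one fold receives the reversed instrument. The two first stages then cancel, and the MLSS slope converges in law to a ratio of independent centered normal variables. Hence $P(|\hat\tau|\ge1)\ge c\,r(N/2)$ for large $N$. For polynomial $r$, MLSS loses the Gaussian exponent once $z^2/\log N\to\infty$.

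\paragraph{Why the threshold is $N^{-1/6}$.}
The usual way to raise confidence is to make the learner fail with probability at most $e^{-z^2}$, by training on about $z^2$ blocks. That argument charges $z^2r(N/z^2)$ to the exponent, which has order $N(z/\sqrt N)^{2+4\beta}$. It would place the threshold at $\beta=1/4$. The smaller cost $\Gamma_N$ arises because a mild failure of the learner need only be mildly improbable.

To exploit this, the learner must remain accurate under the tilted law $Q$, about which Assumption~\ref{as:finite} says nothing. This is the purpose of thinning. Inside a sample from $Q$ there are subsamples distributed as samples from $P$. Among the candidates they have frequency roughly $e^{-Cz^2}$ or more, so validation finds one at a cost of only $O(z^2/N)$ in risk.

\paragraph{Many outcomes.}
Suppose $J$ structural equations satisfy Assumption~\ref{as:finite} with common $B$ and $p$, and with the risk curve of Corollary~\ref{cor}. Bonferroni-adjusted Wald intervals use $z^2=O(1+\log J)$. By Theorem~\ref{thm:finite}(b), their joint coverage is at least the nominal level in the limit whenever $\log J=o(N^{\min(2\beta,1/3)})$.

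\paragraph{Computation and scope.}
Algorithm~\ref{alg:free} calls the learner $O(Nx_N)$ times. Algorithm~\ref{alg:finite} is a theoretical construction. Its proof at a given $z$ needs only the first $CN^4e^{Cz^2}$ candidates. A list of length polynomial in $N$ and $1/\alpha$ therefore serves all levels down to $\alpha$. We have not proved Theorem~\ref{thm:finite} for unbounded data, and the constants inside $\Gamma_N$ in the two bounds do not match. Theorem~\ref{thm:lower} is a worst case over designs with a given risk curve, so additional structure in the first stage may lower the cost.

\section{Conclusion}

A learned instrument needs no rate of convergence to deliver the efficient limit distribution. After a modification of the estimator, it needs none to deliver the efficient tail exponent either. Rates do matter for the relative accuracy of tail probabilities. Their worst-case effect is given by $\Gamma_N$, and it falls within the classical cubic term once the first-stage error is $O(N^{-1/6})$.

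\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=0pt}
\item Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} 22.
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}. Kluwer.
\item Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM} 36.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'IHP Probabilit\'es et Statistiques} 48.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34.
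\item Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. \emph{Journal of Business \& Economic Statistics} 10.
\item Chen, J., Chen, D. L. and Lewis, G. (2020). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv:2011.06158.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
\item Chernozhukov, V., Newey, W. K., Quintas-Martinez, V. and Syrgkanis, V. (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.
\item Chernozhukov, V., Newey, W. K. and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. \emph{Biometrika} 110.
\item Cram\'er, H. (1938). Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. \emph{Actualit\'es Scientifiques et Industrielles} 736.
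\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Annals of Statistics} 44.
\item Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.
\item Haussler, D., Kearns, M., Littlestone, N. and Warmuth, M. K. (1991). Equivalence of models for polynomial learnability. \emph{Information and Computation} 95.
\item Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35.
\item Linton, O. (2002). Edgeworth approximations for semiparametric instrumental variable estimators and test statistics. \emph{Journal of Econometrics} 106.
\item Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} 21.
\item Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
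\item Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica} 58.
\item Otsu, T. (2011). Moderate deviations of generalized method of moments and empirical likelihood estimators. \emph{Journal of Multivariate Analysis} 102.
\item Slud, E. V. (1977). Distribution inequalities for the binomial law. \emph{Annals of Probability} 5.
\item Velez, A. (2026). Debiased machine learning with many cross-fitting folds. arXiv:2411.01864.
\item Xia, E., Wainwright, M. J. and Newey, W. (2024). Instrumental variables: A non-asymptotic viewpoint. arXiv preprint.
\item Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.
\end{list}}

\appendix
\section{Technical lemmas and proofs}

We use Bernstein's inequality in the following form. The mean of $m$ i.i.d.\ variables, bounded by $b$ and with variance at most $v$, differs from its expectation by more than $s$ with probability at most $2\exp\{-cm\min(s^2/v,\,s/b)\}$. It is applied entrywise to vectors and matrices. We write $Pf$ and $Qf$ for integrals over a fresh observation, with fitted functions held fixed.

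\begin{lemma}\label{lem:med}
Under Assumption~\ref{as:free} there are $\delta_N\to0$ and $c,C$ such that, for large $N$ and with probability at least $1-e^{-cNx_N}$, both instruments of Algorithm~\ref{alg:free} satisfy $P|\tU^{(j)}-\Ups|^2\le\delta_N$ and $P|\tU^{(j)}|^4\le C$.
\end{lemma}

\begin{proof}
For $a=h(W)+b^\top X$ we have $\E a^2\ge b^\top\E[\operatorname{Var}(X\mid W)]b$. Hence $\|h\|_{L^q}+|b|$ and $\|a\|_{L^q}$ are equivalent norms for $q=2,4$. In particular $\cA$ is closed in $L^2$, and $\Ups\in\cA^p$.

Let $m=\lceil1/x_N\rceil\to\infty$. Call a block good if its fit $g$ satisfies $P|g-\Ups|^2\le20\,\E|\hU_m-\Ups|^2$ and $P|g-\Ups|^4\le C$. For large $C$, Markov's inequality makes each block good with probability at least $9/10$. There are $k\ge cNx_N$ independent blocks, so at least $3k/4$ are good with probability at least $1-e^{-ck}$.

Among $k$ numbers, at least $k/2$ are as far from a given target as their median is. At least $k/4$ of these come from good blocks. So the $q$th power of the median's error is at most $4/k$ times the sum of the $q$th powers of the good blocks' errors. Apply this to each entry of $b$ and each value of $h$, and integrate.
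\end{proof}

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{as:free}, $\E m_y^\circ=o(y)$ and \eqref{eq:equiv} holds.
\end{lemma}

\begin{proof}
We bound sums over each fold conditionally on the other fold, on the event that the instrument trained there satisfies Lemma~\ref{lem:med}. Put $\xi=\tU U$. Then $P\xi=0$, $|\xi|\le CA$ and $PA^2\le C$. By H\"older's inequality,
\[
P|\xi|^{8/3}\le\big(P[|\tU|^4U^2]\big)^{2/3}(PU^4)^{1/3}\le C.
\]
Since $P(A>s^{-0.9})\le Cs^{1.8}$, H\"older's and Markov's inequalities give
\[
P[|\xi|\one\{A>s^{-0.9}\}]\le Cs^{1.125},\quad
P[|\xi|^2\one\{A>s^{-0.9}\}]\le Cs^{0.45},\quad
P[A\one\{A>s^{-0.9}\}]\le Cs^{0.9}.
\]
The first two bounds also hold with $\Ups U$ and $|\Ups U|$ in place of $\xi$ and $A$. In particular $\E m_y^\circ=o(y)$.

Let $m_s$ and $G_s$ be the sample means of $\xi\one\{A\le s^{-0.9}\}$ and $\tU T^\top\one\{A\le s^{-0.9}\}$. Let $\bar G=\frac12\sum_jP[\tU^{(j)}T^\top]$, so that $\bar G=G+O(\delta_N^{1/2})$. For grid points $s\ge y$, consider the inequalities
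\[
|m_s|\le s^{0.9},\qquad |G_s-\bar G|\le s^{0.5},\qquad |m_y-m_s|\le s^{1.05}.
\]
In each, the bias is of smaller order than the right side. The exponents in Bernstein's inequality are at least $cNs^{1.8}$, $cNs^{1.4}$ and $cN\min(s^{1.65},s^{1.05}y^{0.9})$, respectively. Each is at least $cNy^{1.95}\ge cN^{0.025}$, and there are $O(\log N)$ grid points. So for large $N$ all the inequalities hold, together with Lemma~\ref{lem:med}, outside an event of probability $\exp(-cNy^{1.95})$.

When they hold, $\hat\theta_s-\theta=G_s^{-1}m_s=\bar G^{-1}m_s+O(s^{1.4})$. Thus $|\hat\theta_y-\hat\theta_s|\le Cs^{1.05}\le s^{1.04}$ for all grid points $s\ge y$ and large $N$. It follows that $\hat y\le y$, and then that $|\hat\theta-\hat\theta_y|\le y^{1.04}$. Hence $\hat\theta-\theta=\bar G^{-1}m_y+o(y)$.

The summands of $m_y-m_y^\circ$ have conditional mean $o(y)$, variance $o(1)$ and size $o(1/y)$. So $|m_y-m_y^\circ|>\gamma y$ has probability at most $\exp(-K_NNy^2)$ for some $K_N\to\infty$. Finally, $P(|m_y^\circ|>Ky)\le C\exp(-cK^2Ny^2)$ for each fixed $K$ and large $N$. Letting $K\to\infty$ allows us to replace $\bar G^{-1}$ by $G^{-1}$, which proves \eqref{eq:equiv}.
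\end{proof}

In the next two lemmas, constants depend only on $(B,p)$. Under Assumption~\ref{as:finite}, $\|\cdot\|$ is equivalent to the $L^2(P)$ norm.

\begin{lemma}\label{lem:select}
Let Assumption~\ref{as:finite} hold for $P$. Let $Q$ be any law with $|dP/dQ-1|\le u\le1/2$, and let $\tU$ be the output of Algorithm~\ref{alg:finite} on an i.i.d.\ sample from $Q$. Then, for every integer $t\ge1$,
\[
Q\big(\|\tU-\Ups\|^2>C(r_t+u^2+t/N)\big)\le Ce^{-t/7}.
\]
\end{lemma}

\begin{proof}
All instruments are bounded, so we may assume that $r_t+u^2+t/N$ is below a small constant. Call $g$ good if $\|g-\Ups\|^2\le2r_t$.

\emph{A good candidate appears early.} Let $f=dP/dQ$, and consider one of the $t$ blocks used when $k=t$. Its size $m=\lfloor n/t\rfloor$ satisfies $m/2\ge N/(24t)$. Let $\pi$ be the thinning rule of the algorithm. Let $\nu$ be the hypothetical rule that keeps $O_i$ with probability $f(O_i)/2$.

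Under $\nu$, the number kept is $\mathrm{Binomial}(m,1/2)$. Given which indices are kept, the kept observations are i.i.d.\ from $P$. At least $m/2$ are kept with probability at least $1/2$, so by Markov's inequality the fit is good with probability at least $1/4$. Therefore $\nu(\text{good}\mid\text{block})\ge1/8$ with probability at least $1/7$ over the block. For such a block, the Cauchy--Schwarz inequality gives
\[
\frac1{64}\le\pi(\text{good}\mid\text{block})\,\E_\pi\Big[\Big(\frac{d\nu}{d\pi}\Big)^2\Big]
=\pi(\text{good}\mid\text{block})\prod_{i=1}^m\big\{1+(f(O_i)-1)^2\big\}
\le\pi(\text{good}\mid\text{block})\,e^{nu^2}.
\]
The $t$ blocks are independent, so such a block exists except with probability $(6/7)^t\le e^{-t/7}$. Given part 1, each candidate is then good with probability at least $e^{-nu^2}/(128t^3)$, independently of the others. Except with further probability $e^{-t}$, there is a good candidate $g_{j_*}$ with
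\[
j_*\le J=\lceil128t^4e^{nu^2}\rceil,\qquad \log J\le C(t+nu^2).
\]
Our smallness assumption ensures that $J\le2^n$.

\emph{The preliminary estimate is accurate.} Condition on the candidates. Apply Bernstein's inequality on part 2, with a union bound over $j\le J$. Except with probability $Ce^{-t}$, the sample means of $g_jT^\top$ and $g_jU$ are within $C(u+\sqrt{t/n})$ of their $P$-expectations for all $j\le J$. Since $|P[g_{j_*}T^\top]-G|\le C\sqrt{r_t}$, candidate $j_*$ passes the test in step 2. The first candidate to pass therefore has index at most $J$. As $P[g_jU]=0$, we get $|\tilde\theta-\theta|\le C(u+\sqrt{t/n})$. Note also that $|\tilde\theta|\le2B^3$ always.

\emph{Validation selects an accurate candidate.} Condition on $\tilde\theta$ as well. Put $d_j=\|g_j-\Ups\|$ and $F_j=L(g_j)-L(\Ups)$. If $\tilde\theta=\theta$, then \eqref{eq:riesz} gives $PF_j=d_j^2$. In general, $F_j$ and its derivative in $\tilde\theta$ are bounded by $C|g_j-\Ups|$. Hence
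\[
|QF_j-d_j^2|\le C(u+|\tilde\theta-\theta|)d_j,\qquad QF_j^2\le Cd_j^2,\qquad |F_j|\le C.
\]
Let $\bar F_j$ be the mean of $F_j$ on part 3, and apply Bernstein's inequality at level $2e^{-t}j^{-2}$. Except with probability $4e^{-t}$, for all $j$,
\[
|\bar F_j-d_j^2|\le\tfrac12d_j^2+C_1\Big\{u^2+|\tilde\theta-\theta|^2+\frac{t+\log j}n\Big\},
\]
where $C_1$ depends only on $(B,p)$. Take $\Lambda\ge C_1$. The selected index $\hat\jmath$ minimizes $\bar F_j+\Lambda n^{-1}\log j$. Comparing it with $j_*$ gives
\[
\tfrac12d_{\hat\jmath}^2\le\tfrac32d_{j_*}^2+C\Big\{u^2+|\tilde\theta-\theta|^2+\frac{t+\log j_*}n\Big\}\le C(r_t+u^2+t/N).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rem}
In the setting of Theorem~\ref{thm:finite}, there are events satisfying \eqref{eq:r1}--\eqref{eq:r3}.
\end{lemma}

\begin{proof}
Use the notation of \eqref{eq:tilt}, and put $v=xG^{-1}\ell/\sigma$ and $U^v=U-T^\top v$. Uniformly, $dQ/dP=1+v^\top\Ups U+O(x^2)$. By \eqref{eq:riesz}, every $a\in\cA$ with $|a|\le2B$ satisfies $Q[aU]=v^\top P[aT]+O(x^2)$. Since $Q[aT]=P[aT]+O(x)$, this gives
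\begin{equation}\label{eq:nearly}
Q[aU^v]=O(x^2).
\end{equation}

Let $\bar G=\frac12\sum_jP[\tU^{(j)}T^\top]$. Let $\cC$ be the event that $\hat G$ and $\bar G$ are both within $1/(2B)$ of $G$ in operator norm. For $1\le t\le N$, put $w=\sqrt{t/N}$ and $d^2=C(r_t+x^2+w^2)$. Let $E_t$ be the event that, for both folds $j$:
\begin{enumerate}
\item[(i)] $\|\tU^{(j)}-\Ups\|\le d$;
\item[(ii)] the mean of $f$ over fold $j$ is within $C\{w(Qf^2)^{1/2}+w^2\}$ of $Qf$, for every entry $f$ of
\[
(\tU^{(j)}-\Ups)U^v,\qquad \Ups U^v,\qquad \Ups T^\top,\qquad \tU^{(j)}T^\top,\qquad \tU^{(j)}\tU^{(j)\top}U^2 .
\]
\end{enumerate}
For large $C$, boundedness makes $E_N$ certain.

\emph{Proof of \eqref{eq:r1}.} On $\cC$ we have the identity
\[
\hat\theta-\theta-G^{-1}\PN[\Ups U]
=\hat G^{-1}\PN[(\tU-\Ups)U^v]+(\hat G^{-1}-G^{-1})\PN[\Ups U^v]-G^{-1}(\PN[\Ups T^\top]-G)v .
\]
On $E_t$, (i), (ii) and \eqref{eq:nearly} give
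\begin{gather*}
|\PN[(\tU-\Ups)U^v]|\le C(dw+w^2+x^2),\qquad |\PN[\Ups U^v]|\le C(w+x^2),\\
|\bar G-G|\le Cd,\qquad |\hat G-\bar G|+|\PN[\Ups T^\top]-G|\le C(w+x).
\end{gather*}
Since $\hat G^{-1}$ is bounded on $\cC$, the right side of the identity is $O(w\sqrt{r_t}+w^2+x^2)$. Multiplying by $\sqrt N$ bounds the first term of \eqref{eq:r1}.

For the second term, put $a=\ell^\top G^{-1}\Ups$ and $a_j=\ell^\top\bar G^{-1}\tU^{(j)}$. We have $\hat\theta-\theta=v+\hat G^{-1}\PN[\tU U^v]=O(w+x)$. With (ii), this gives $\hat\sigma^2=\frac12\sum_j\|a_j\|^2+O(w+x)$. Since $\frac12\sum_jP[a_jT]=\ell$, equation \eqref{eq:riesz} gives $\frac12\sum_jP[a_jaU^2]=\sigma^2=\|a\|^2$. Therefore
\[
\tfrac12\sum_j\|a_j\|^2=\sigma^2+\tfrac12\sum_j\|a_j-a\|^2=\sigma^2+O(d^2).
\]
So $z|\hat\sigma/\sigma-1|\le Cz(r_t+w+x)\le C\{zr_t+(t+z^2)/\sqrt N\}$, as required.

\emph{Proof of \eqref{eq:r2}.} Fix $j$, and condition on the other fold and on $\tU^{(j)}$. Suppose fold $j$ is i.i.d.\ from any law whose density with respect to $P$ lies in $[1/C,C]$. Under that law $\psi$ is bounded and has variance at least $1/C$. The Berry--Esseen theorem then bounds the conditional probability of $\{|S-z|\le h\}$ by $C(h+N^{-1/2})$. This settles $t=0$. Together with Lemma~\ref{lem:select}, applied with $u=Cx$, it also handles the failure of (i).

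For (ii), let $|f|\le b$, $s^2=Qf^2$ and $m=N/2$, and let $\Sigma$ be the sum of $f-Qf$ over fold $j$. Put
\[
\lambda=\min\{\sqrt{t/(ms^2)},\,1/(2b)\},\qquad y=2s\sqrt{mt}+4bt .
\]
Then $\lambda y\ge2t$ and $\E_Qe^{\lambda\Sigma}\le e^{m\lambda^2s^2}\le e^t$. Let $Q_\lambda$ have density proportional to $e^{\lambda f}$ with respect to $Q$. Its density with respect to $P$ lies in $[1/C,C]$. Conditionally, therefore,
\[
Q(\Sigma>y,\ |S-z|\le h)\le e^{-\lambda y}\,\E_Q[e^{\lambda\Sigma}]\;Q_\lambda(|S-z|\le h)\le Ce^{-t}(h+N^{-1/2}).
\]
The same holds for $-f$. A union bound over the finitely many entries and the two folds proves \eqref{eq:r2}. Omitting the restriction on $S$ gives $Q(E_t^c)\le Ce^{-t/7}$.

\emph{Proof of \eqref{eq:r3}.} The event $\cC$ does not depend on $z$, so we may use the events $E_t$ constructed for $z=0$, where $Q=P$. On $E_t$, both $\hat G$ and $\bar G$ are within $C\sqrt{r_t+t/N}$ of $G$. For small $c_0$ it follows that $E_{t_0-1}\subset\cC$. Hence $P(\cC^c)\le Ce^{-t_0/7}$.
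\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Gamma=\Gamma_N(z^2/4)$. If $\Gamma>0$, choose $k\ge1$ with $(z^2/4)r(N/k)-k\ge\Gamma/2$, and put $\rho=r(N/k)$. Then $k\le z^2/4\le N/64$. If $\Gamma=0$, put $k=\rho=0$. In both cases $\rho z^2/2-2k\ge\Gamma$. Define $\delta>0$ by $\delta^2=4z^2/(N-4z^2)\le1/3$.

\emph{The family.} A law is indexed by $\tau\in\{-\delta,\delta\}$ and a key $\kappa\in\{-1,1\}^{N^2}$. Set $\kappa_0=1$. The instrument $W=(W_1,W_2,W_3)$ has independent coordinates:
\begin{itemize}
\item $W_1$ is a fair sign;
\item $W_2$ is $0$ with probability $1-\rho$, and otherwise uniform on $\{1,\dots,N^2\}$;
\item $W_3$ equals $\kappa$ with probability $k/N$, and otherwise is blank.
\end{itemize}
Let $b=W_1\kappa_{W_2}$. Given $W$, the pair $(Y,D)$ takes the value $(y,d)\in\{-1,1\}^2$ with probability
\[
\tfrac14(1+bd/2)(1+\tau by/2)\quad\text{if }W_2=0,\qquad
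\tfrac14(1+bd/2+\tau by/2)\quad\text{if }W_2\ne0 .
\]
In both cases $\E[D\mid W]=b/2$ and $\E[Y\mid W]=\tau b/2$, so the model holds with $\theta=(0,\tau)^\top$. The conditional variance $s^2(W)$ of $U$ is $1+\delta^2/2$ in the first case and $1+\delta^2$ in the second. The optimal instrument is $\Ups=(1,b/2)^\top/s^2(W)$, and $G$ is diagonal because $W_1$ is symmetric. The bounds in Assumption~\ref{as:finite} hold with $B=8$. Moreover $\sigma^2\le4(1+\delta^2)$, so $z\sigma/\sqrt N\le\delta$.

\emph{The learner.} If some observation reveals the key, the learner returns $\Ups$, which does not depend on the sign of $\tau$. Otherwise it returns $\Ups$ with the second coordinate set to zero on $\{W_2\ne0\}$, which does not require the key. Its risk on $m$ observations is at most $\rho e^{-km/N}$, which is zero if $\Gamma=0$. Otherwise it is at most $r(m)$ for $m\le N/k$, by monotonicity. For $m>N/k$, the assumption on $m\,r(m)$ gives $r(m)\ge\rho N/(km)\ge\rho e^{-km/N}$.

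\emph{Reduction to a test.} Let $P_+$ and $P_-$ be the laws of the sample when $\tau=\pm\delta$ and the key is uniform. No estimate is at distance less than $\delta$ from both values of $\tau$. So the maximum in the theorem is at least $\frac12\sum\min(P_+,P_-)$, where the sum is over samples.

Restrict the sum to samples in which the key is never revealed and the nonzero values of $W_2$ are distinct. Given such instruments, averaging over the key makes the pairs $(Y,D)$ with $W_2\ne0$ independent and uniform, whatever $\tau$ is. Among observations with $W_2=0$, only the products $W_1Y$ carry information about $\tau$. They are i.i.d.\ signs with mean $\tau/2$.

Let $a_m$ be the sum of the pointwise minimum of the two laws of $m$ such signs. It is nonincreasing in $m$. Take $m$ to be the smallest even integer greater than $N(1-\rho)$. A binomial median is at most the ceiling of the mean, so at most $m$ observations have $W_2=0$ with probability at least $1/2$. Given their number, the other values of $W_2$ are distinct with probability at least $1/2$. Independently, the key stays hidden with probability $(1-k/N)^N\ge e^{-2k}$. Hence
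\[
\sum\min(P_+,P_-)\ge\tfrac14e^{-2k}a_m,\qquad a_m\ge\Pr\{\mathrm{Binomial}(m,q)\ge m/2\},\quad q=\tfrac12-\tfrac\delta4 .
\]

\emph{The binomial tail.} Slud (1977) proves that $\Pr\{\mathrm{Binomial}(m,q)\ge j\}\ge\bPhi\big((j-mq)/\sqrt{mq(1-q)}\big)$ for $q\le1/2$ and integers $j$ with $mq\le j\le m(1-q)$. Thus $a_m\ge\bPhi(z')$, where
\[
z'^2=\frac{m\delta^2}{4-\delta^2}=\frac{mz^2}{N-5z^2}\le(1-\rho)z^2+\frac{Cz^4}N,\qquad 0\le z'\le2z .
\]
Since $\bPhi(s)\asymp e^{-s^2/2}/(1+s)$ for $s\ge0$, we get $\bPhi(z')\ge c\,\bPhi(z)\exp\{\rho z^2/2-Cz^4/N\}$. The inequality $\rho z^2/2-2k\ge\Gamma$ completes the proof.
\end{proof}

\end{document}
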